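\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TS}{\theta^{\mathrm{TS}}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Regret Proof For Generalized Linear Bandit:\\ SGD-TS Without Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study SGD-TS, the generalized linear bandit algorithm of Ding, Hsieh and Sharpnack, which takes one gradient step per block of rounds and acts on a Gaussian perturbation of the averaged iterate. The original proof of its $\tilde O(\sqrt T)$ regret bound tracks the maximum likelihood estimator over the whole horizon and then runs the optimism argument of Thompson Sampling. We show that neither step is needed. After the first block, one telescoping inequality controls the mean squared error of the iterates, and the perturbation costs only the expected maximum of $K$ Gaussians, where $K$ is the number of arms. The only outside result used is McDiarmid's inequality, applied once. For the same algorithm, parameters and assumptions, we recover the original bound with all its constants, as a consequence of a sharper one.
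\end{abstract}

\section{INTRODUCTION}
In a contextual bandit, a player repeatedly sees the feature vectors of $K$ arms, pulls one arm, and learns the reward of that arm alone. In a generalized linear bandit (GLB), the mean reward is a known increasing function of an unknown linear form in the features. Classical GLB algorithms refit the maximum likelihood estimator (MLE) in every round, which is expensive. The SGD-TS algorithm of \citet{ding} fits it once, continues with stochastic gradient descent (SGD), and randomizes its decisions in the manner of Thompson Sampling (TS). Their Theorem~1 gives an explicit $\tilde O(\sqrt T)$ bound on its expected regret over $T$ rounds when the contexts are diverse.

Their proof has three layers. First, every block loss is shown to be strongly convex with high probability, so that a theorem of online convex optimization places the averaged iterate near the running MLE. Second, a self-normalized martingale bound places the running MLE near the true parameter. Third, concentration and anti-concentration of the TS sample, together with a division of the arms into two classes, convert these estimates into regret.

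In this work, we replace the three layers by two observations.
\begin{enumerate}
\item The diversity assumption holds for the arm selected by \emph{any} parameter. Whatever TS draws, the expected gradient step therefore pulls the iterate towards the true parameter. This gives a scalar recursion for the mean squared error, with no running MLE and no concentration inequality.
\item The purpose of optimism is to trade the confidence width of the optimal arm for that of the pulled arm. Here the error is bounded in Euclidean norm and the perturbation is isotropic, so one bound serves for all arms and there is nothing to trade.
\end{enumerate}
The only high-probability statement left is that the initial MLE is within distance $1$ of the true parameter. We prove this directly as well. No lemma of \citet{ding} is assumed.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\lambda_{\min}$ for the least eigenvalue. The Euclidean projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$, and $[n]=\{1,\dots,n\}$.

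\section{RELATED WORK}
We know of no proof of the SGD-TS theorem other than that of \citet{ding}. It builds on the MLE analysis of \citet{li}, the logarithmic regret of online gradient descent \citep{hazan}, and the TS analysis of \citet{agrawal}. Table~\ref{compare} compares it with ours.

That diverse contexts can stand in for exploration was shown for greedy algorithms by \citet{bastani} and \citet{kannan}. The closest work in this line is \citet{han}. Under a related diversity condition, it obtains $\tilde O(\sqrt T)$ regret for a greedy GLB algorithm driven by a locally private SGD estimator. We share its point of view. That algorithm has no TS perturbation, averaging or data-dependent projection set, and its analysis assumes a known bound on the parameter, so the result does not imply the theorem considered here.

Several papers reconsider the role of optimism in linear TS. \citet{abeille} avoid posterior inflation for smooth, strongly convex action sets. For spherical action sets, \citet{guclu} split the regret into an estimation cost and an exploration cost, and our Lemma~\ref{round} is a split of the same kind. \citet{kitamura} shorten the analysis by changing the algorithm.

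The individual techniques below are classical. The recursion in Lemma~\ref{sgd} is the standard one for strongly convex stochastic approximation \citep{nemirovski}, and the passage to the averaged iterate is as in \citet{rakhlin}. Lemma~\ref{start} locates the MLE by inspecting the boundary of a ball, as in \citet{fahrmeir}, and controls the noise by the Gaussian linearization used in \citet{hsu}. Applying bounded differences to a second moment matrix follows \citet{shawe}. Our contribution is to show that these short arguments suffice for the whole theorem.

\section{PROBLEM SETTING}\label{setting}
The model is that of \citet{ding}. The contexts $\mathcal A_t=(x_{t,a})_{a\in[K]}$, $t\in[T]$, are IID, with $x_{t,a}\in\R^d$, $\|x_{t,a}\|\le1$ and
\[
\lambda_{\min}\Big(\E\Big[\frac1K\sum_{a=1}^K x_{t,a}x_{t,a}^\top\Big]\Big)\ge\sigma_0^2>0 .
\]
Each $\mathcal A_t$, like each fresh random draw of the player, is independent of everything before it. The player sees $\mathcal A_t$, pulls an arm $a_t$ with features $X_t=x_{t,a_t}$, and receives
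\[
Y_t=\mu(X_t^\top\theta^*)+\epsilon_t\in[0,1].
\]
Here $\theta^*\in\R^d$ is unknown and $\mu:\R\to[0,1]$ is strictly increasing. The noise is sub-Gaussian with parameter $R>0$ in the usual sense: given the history up to and including the choice of $a_t$, it has mean zero, and $e^{\lambda\epsilon_t}$ has mean at most $e^{\lambda^2R^2/2}$ for all $\lambda\in\R$. Ties between arms are broken by a fixed rule. With $x_{t,*}$ the maximizer of $x^\top\theta^*$ over $\mathcal A_t$, the regret is
\[
R(T)=\sum_{t=1}^T r_t,\qquad r_t=\mu(x_{t,*}^\top\theta^*)-\mu(X_t^\top\theta^*)\in[0,1].
\]
The following three assumptions are in force throughout.

\begin{assum}\label{lip}
The link $\mu$ is differentiable, with $|\mu'|\le L_\mu$.
\end{assum}

\begin{assum}\label{slope}
The numbers $c_\eta=\inf\{\mu'(x^\top\theta):\|x\|\le1,\ \|\theta-\theta^*\|\le\eta\}$ satisfy $c_3>0$, and hence $c_1>0$.
\end{assum}

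\begin{assum}\label{div}
If $\tilde X_{\theta,t}$ is the maximizer of $x^\top\theta$ over $\mathcal A_t$, then
$\lambda_f=\inf_{\theta}\lambda_{\min}\big(\E[\tilde X_{\theta,t}\tilde X_{\theta,t}^\top]\big)>0$.
\end{assum}

\section{THE SGD-TS ALGORITHM}
We recall the algorithm of \citet{ding}. It has a block length $\tau$ and a step size parameter $\alpha$. Block $j$ is the set of rounds $B_j=\{(j-1)\tau+1,\dots,j\tau\}$, and its loss is
\[
l_j(\theta)=\sum_{s\in B_j}\big[m(X_s^\top\theta)-Y_sX_s^\top\theta\big],\qquad\text{where } m'=\mu .
\]
The $j$-th TS sample has covariance $(\nu_j^2/j)I_d$, where
\begin{gather*}
\nu_j=\sqrt{\frac{2c_3g_1(j)^2}{\alpha}+2g_2(j)^2},\\
g_1(j)=\frac R{c_1}\sqrt{\frac d2\log\Big(1+\frac{2j\tau}d\Big)+2\log T},\qquad
g_2(j)=\frac\tau\alpha\sqrt{1+\log j}.
\end{gather*}
Note that $\nu_j$ increases with $j$. Algorithm~\ref{alg} lists the steps. If the equation in line 2 has no unique solution, the player may continue in any way.

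\begin{algorithm}[ht]
\caption{SGD-TS \citep{ding}}\label{alg}
\begin{algorithmic}[1]
\STATE In each round of $B_1$, pull a uniformly random arm.
\STATE Let $\hat\theta_\tau$ solve $\nabla l_1(\theta)=0$. Put $\tilde\theta_0=\hat\theta_\tau$ and $\mathcal C=\{\theta:\|\theta-\hat\theta_\tau\|\le2\}$.
\FOR{$j=1,2,\dots$ with $j\tau<T$}
\STATE $\tilde\theta_j=\Pi_{\mathcal C}\big(\tilde\theta_{j-1}-\frac1{\alpha j}\nabla l_j(\tilde\theta_{j-1})\big)$ and $\bar\theta_j=\frac1j\sum_{q=1}^j\tilde\theta_q$.
\STATE $\TS_j=\bar\theta_j+\frac{\nu_j}{\sqrt j}\,\xi_j$, with a fresh $\xi_j\sim\mathcal N(0,I_d)$.
\STATE In each round $t\le T$ of $B_{j+1}$, pull $a_t=\argmax_{a\in[K]}x_{t,a}^\top\TS_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{MATHEMATICAL ANALYSIS}
This section states the steps of the argument. All of them are proved in Section~\ref{supp}.

\subsection{The first block}
The block length of \citet{ding} involves two universal constants, defined by the following fact. It is Proposition~1 of \citet{li}; we give a short proof with explicit values.

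\begin{proposition}\label{eig}
There are universal constants $C_1,C_2>0$, for instance $C_1=C_2=2$, with the following property. Let $Z_1,\dots,Z_n$ be IID in the unit ball of $\R^d$ with $\lambda_{\min}(\E[Z_1Z_1^\top])\ge\sigma^2>0$. If $\beta>0$, $\delta\in(0,1)$ and
\[
n\ge\Big(\frac{C_1\sqrt d+C_2\sqrt{\log(1/\delta)}}{\sigma^2}\Big)^2+\frac{2\beta}{\sigma^2},
\]
then $\lambda_{\min}(\sum_{s=1}^nZ_sZ_s^\top)\ge\beta$ with probability at least $1-\delta$.
\end{proposition}

Fix any $C_1,C_2$ with this property. From now on the parameters are those of the original theorem:
\begin{equation}\label{par}
\begin{aligned}
\alpha&=\max\{c_3,d,\log T\}/\lambda_f,\qquad \tau=\lceil\max\{\tau_1,\tau_2\}\rceil,\\
\tau_1&=\Big(\frac{C_1\sqrt d+C_2\sqrt{2\log T}}{\sigma_0^2}\Big)^2+\frac{32R^2(d+2\log T)}{c_1^2\sigma_0^2},\\
\tau_2&=\Big(\frac{C_1\sqrt d+C_2\sqrt{3\log T}}{\lambda_f}\Big)^2+\frac{2\alpha}{c_3\lambda_f}.
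\end{aligned}
\end{equation}
Put $\kappa=\tau/\alpha$ and $J=\lfloor T/\tau\rfloor$. We take $T\ge\tau$. Otherwise $R(T)\le\tau$ trivially, and the original bound, which contains $\log J$, is undefined. Since $\mu$ takes values in $[0,1]$ and has slope at least $c_3$ on an interval of length $6$, we have $c_3\le1/6$. Also $\lambda_f\le1\le\alpha$. Therefore
\begin{equation}\label{size}
T\ge\tau\ge\kappa\ge\frac2{c_3\lambda_f}\ge12 .
\end{equation}

\begin{lem}\label{start}
Let $\mathcal E$ be the event that $\nabla l_1$ has a unique zero $\hat\theta_\tau$ and $\|\hat\theta_\tau-\theta^*\|\le1$. Then $\Prob(\mathcal E)\ge1-2/T^2$.
\end{lem}

\subsection{Convergence of the SGD iterates}
Write $\E_1$ for expectation conditional on the first block, which determines $\mathcal E$. The iterates can be compared with $\theta^*$ directly.

\begin{lem}\label{sgd}
On $\mathcal E$, for every $j\ge1$ with $j\tau<T$,
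\[
\E_1\|\tilde\theta_j-\theta^*\|^2\le\frac{\kappa^2}j\qquad\text{and}\qquad\E_1\|\bar\theta_j-\theta^*\|\le\frac{2\kappa}{\sqrt j}.
\]
\end{lem}

\subsection{Regret analysis}
The regret of one round is at most an estimation cost plus a perturbation cost.

\begin{lem}\label{round}
On $\mathcal E$, for every $j\ge1$ and every round $t\le T$ of $B_{j+1}$,
\[
\E_1[r_t]\le L_\mu\Big(2\,\E_1\|\bar\theta_j-\theta^*\|+\frac{\nu_j}{\sqrt j}\sqrt{2\log K}\Big).
\]
\end{lem}

Summing over the rounds gives the theorem. Inequality \eqref{original} is Theorem~1 of \citet{ding}.

\begin{thm}\label{main}
With the parameters \eqref{par}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{sharp}
\E[R(T)]\le\tau+\frac2T+L_\mu\sqrt{\tau T}\Big(\frac{8\tau}\alpha+2\nu_J\sqrt{2\log K}\Big).
\end{equation}
In particular, with $u=\sqrt{2\log(K\tau T^2)}$ and $p=1+2\big/\big(\frac1{4\sqrt{\pi e}}-\frac1{T^2}\big)$,
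\begin{equation}\label{original}
\E[R(T)]\le\tau+\frac7T+L_\mu p\sqrt{\tau T}\Big[2\sqrt{\frac{c_3}\alpha}\,g_1(J)+2g_2(J)+u\,\nu_J\sqrt{1+\log J}\Big].
\end{equation}
\end{thm}

\begin{remark}
For a fixed instance and $T\to\infty$, the bound \eqref{sharp} saves a factor of order $\log T$ over \eqref{original}. Its proof does not use the formula for $\nu_j$. It holds for any deterministic, nonnegative, nondecreasing scales, including the greedy choice $\nu_j=0$.
\end{remark}

\begin{table}[ht]
\caption{Ingredients of the two proofs.}\label{compare}
\medskip
\centering\small
\begin{tabular}{p{0.14\textwidth}p{0.44\textwidth}p{0.32\textwidth}}
\toprule
Step & \citet{ding} & This work\\
\midrule
Initial MLE & Three imported results: an eigenvalue bound, a noise bound and a lemma on injective maps & McDiarmid's inequality, a Gaussian integral and convexity\\
\addlinespace
Estimation error & Eigenvalue bound in every block; localization of every later MLE; regret theorem for online gradient descent; self-normalized bound & One telescoping recursion in expectation\\
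\addlinespace
Regret of a round & Three families of good events; Gaussian concentration and anti-concentration; undersampled arms & Expected maximum of $K$ Gaussians\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION AND FUTURE WORK}
The regret theorem for SGD-TS follows from one good event in the first block and two estimates in expectation. The proof also identifies the source of the guarantee. The diversity of the contexts supplies all the exploration required, and the TS perturbation only has to be small enough.

\paragraph{Future work} Our bound treats the perturbation purely as a cost. It would be interesting to find a weakening of Assumption~\ref{div} under which the greedy version fails while an isotropic perturbation still gives $\tilde O(\sqrt T)$ regret.

\section{SUPPLEMENTARY MATERIAL}\label{supp}
Lemmas~\ref{start} and~\ref{sgd} rest on the same inequality. Since
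$\nabla l_j(\theta)=\sum_{s\in B_j}\big(\mu(X_s^\top\theta)-\mu(X_s^\top\theta^*)-\epsilon_s\big)X_s$,
the mean value theorem gives
\begin{equation}\label{mono}
v^\top\nabla l_j(\theta^*+v)\ge\sum_{s\in B_j}\big[c_\eta(X_s^\top v)^2-\epsilon_sX_s^\top v\big]\qquad\text{whenever }\|v\|\le\eta .
\end{equation}

\subsection{Proof of Proposition~\ref{eig}}
We use the inequality of \citet{mcdiarmid}: if a function $F$ of $n$ independent variables changes by at most $c$ when any one of them is replaced, then $\Prob(F\ge\E F+y)\le e^{-2y^2/(nc^2)}$ for all $y>0$.

\begin{proof}
Let $F=\|\sum_s(Z_sZ_s^\top-\E[Z_sZ_s^\top])\|_F$. The summands are independent and centered, so $\E F^2\le n\,\E\|Z_1\|^4\le n$. In the unit ball, $\|xx^\top-zz^\top\|_F^2=\|x\|^4+\|z\|^4-2(x^\top z)^2\le2$, so we may take $c=\sqrt2$. Hence, with probability at least $1-\delta$,
\[
F\le\sqrt n\,\big(1+\sqrt{\log(1/\delta)}\big)\le n\sigma^2/2,
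\]
where the second step is the hypothesis on $n$ with $C_1=C_2=2$. On this event, $\lambda_{\min}(\sum_sZ_sZ_s^\top)\ge n\sigma^2-F\ge n\sigma^2/2\ge\beta$.
\end{proof}

\subsection{Proof of Lemma~\ref{start}}
\begin{proof}
Let $M$ be the $\tau\times d$ matrix with rows $X_1^\top,\dots,X_\tau^\top$, and let $Q$ be the orthogonal projection onto its column space. Put $\epsilon=(\epsilon_1,\dots,\epsilon_\tau)^\top$ and $b=4R\sqrt{d+2\log T}$. We claim that, with probability at least $1-2/T^2$,
\begin{equation}\label{signal}
\|Q\epsilon\|<b\le c_1\|Mv\|\qquad\text{for every unit vector }v .
\end{equation}
The right inequality fails with probability at most $T^{-2}$, by $\tau\ge\tau_1$ and Proposition~\ref{eig} with $\sigma=\sigma_0$ and $\beta=b^2/c_1^2$.

For the left one, the rows of $M$ after the $s$-th are independent of the first $s$ rounds. So $\epsilon_s$ is still $R$-sub-Gaussian given $M$ and $\epsilon_1,\dots,\epsilon_{s-1}$, and hence $\E[e^{w^\top\epsilon}\mid M]\le e^{R^2\|w\|^2/2}$ for all $w\in\R^\tau$. Take an independent $\zeta\sim\mathcal N(0,I_\tau)$. Integrating the second expression below over $\zeta$ first, or over $\epsilon$ first, gives
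\[
\E\,e^{\|Q\epsilon\|^2/(4R^2)}=\E\,e^{\zeta^\top Q\epsilon/(\sqrt2R)}\le\E\,e^{\|Q\zeta\|^2/4}\le2^{d/2}.
\]
The last step holds because, given $M$, the variable $\|Q\zeta\|^2$ is chi-squared with at most $d$ degrees of freedom. By Markov's inequality, $\Prob(\|Q\epsilon\|\ge b)\le2^{d/2}e^{-4d}T^{-8}\le T^{-2}$. This proves the claim.

Now assume \eqref{signal}. For every unit vector $v$, inequality \eqref{mono} and $Mv=QMv$ give
\[
v^\top\nabla l_1(\theta^*+v)\ge c_1\|Mv\|^2-\epsilon^\top Mv\ge\|Mv\|\big(c_1\|Mv\|-\|Q\epsilon\|\big)>0 .
\]
So the minimum of $l_1$ over the closed unit ball around $\theta^*$ is attained in the interior, at a zero of $\nabla l_1$. There is no other zero in $\R^d$: the function $m$ is strictly convex and $M$ has rank $d$, so $l_1$ is strictly convex.
\end{proof}

\subsection{Proof of Lemma~\ref{sgd}}
\begin{proof}
Put $v_j=\tilde\theta_j-\theta^*$ and $e_j=\E_1\|v_j\|^2$. On $\mathcal E$ we have $\theta^*\in\mathcal C$ and $\|v_j\|\le3$ for all $j$. In particular $e_1\le\kappa^2$, by \eqref{size}.

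Let $j\ge2$. Projection onto $\mathcal C$ does not increase the distance to $\theta^*$, and $\|\nabla l_j\|\le\tau$ because $\mu$ and $Y_s$ lie in $[0,1]$. Thus
\[
\|v_j\|^2\le\|v_{j-1}\|^2-\frac2{\alpha j}\,v_{j-1}^\top\nabla l_j(\tilde\theta_{j-1})+\frac{\kappa^2}{j^2}.
\]
Condition on the first $j-1$ blocks and on $\theta=\TS_{j-1}$. This fixes $v_{j-1}$. For $s\in B_j$, the vector $\epsilon_sX_s$ has mean zero, and $X_s=\tilde X_{\theta,s}$ comes from a fresh context. By \eqref{mono}, Assumption~\ref{div} and \eqref{size}, the conditional mean of $v_{j-1}^\top\nabla l_j(\tilde\theta_{j-1})$ is therefore at least $c_3\lambda_f\tau\|v_{j-1}\|^2\ge\alpha\|v_{j-1}\|^2$. Hence $e_j\le(1-2/j)e_{j-1}+\kappa^2/j^2$, and so
\[
j^2e_j\le(j-1)^2e_{j-1}+\kappa^2 .
\]
This telescopes to $e_j\le\kappa^2/j$. Finally,
$\E_1\|\bar\theta_j-\theta^*\|\le\frac1j\sum_{q=1}^j\sqrt{e_q}\le2\kappa/\sqrt j$.
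\end{proof}

\subsection{Proof of Lemma~\ref{round}}
\begin{proof}
The pulled arm satisfies $(x_{t,*}-X_t)^\top\TS_j\le0$. With Assumption~\ref{lip}, this gives
\begin{align*}
\frac{r_t}{L_\mu}\le(x_{t,*}-X_t)^\top\theta^*
&\le(x_{t,*}-X_t)^\top(\theta^*-\TS_j)\\
&\le2\|\bar\theta_j-\theta^*\|+\frac{\nu_j}{\sqrt j}\Big(\max_{a\in[K]}x_{t,a}^\top\xi_j-x_{t,*}^\top\xi_j\Big).
\end{align*}
The first block, $\mathcal A_t$ and $\xi_j$ are independent. So $\E_1[x_{t,*}^\top\xi_j]=0$, and by Jensen's inequality, for every $\lambda>0$,
\[
\E_1\max_{a}x_{t,a}^\top\xi_j\le\frac1\lambda\log\sum_{a=1}^K\E_1e^{\lambda x_{t,a}^\top\xi_j}\le\frac{\log K}\lambda+\frac\lambda2 .
\]
The infimum of the right side over $\lambda$ is $\sqrt{2\log K}$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
Since $r_t\le1$, the first block contributes at most $\tau$ to $\E[R(T)]$, and by Lemma~\ref{start} the complement of $\mathcal E$ contributes at most $2/T$. On $\mathcal E$, each later round $t$ lies in some $B_{j+1}$ with $1\le j\le J$, and Lemmas~\ref{sgd} and~\ref{round} give
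\[
\E_1[r_t]\le\frac{L_\mu}{\sqrt j}\big(4\kappa+\nu_J\sqrt{2\log K}\big).
\]
Summing with $\tau\sum_{j=1}^Jj^{-1/2}\le2\tau\sqrt J\le2\sqrt{\tau T}$ proves \eqref{sharp}.

By \eqref{size}, $T^{-2}<1/(4\sqrt{\pi e})$, so $p\ge1+8\sqrt{\pi e}>4$. Also $\kappa\le g_2(J)$ and $\sqrt{2\log K}\le u$. Therefore
\[
8\kappa\le2p\,g_2(J)\qquad\text{and}\qquad2\nu_J\sqrt{2\log K}\le p\,u\,\nu_J\sqrt{1+\log J},
\]
and \eqref{original} follows from \eqref{sharp} term by term.
\end{proof}

\end{document}
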